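# A single-exponential additive approximation scheme for identical parallel machine scheduling with rejection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scheduling of $n$ jobs on $m$ identical machines, where $m$ is part of the input and any job may be rejected at a penalty. For $0<\epsilon\le 1/2$ we give a deterministic algorithm with running time $2^{O((1/\epsilon)\log^8(1/\epsilon))}|I|^{O(1)}$, where $|I|$ is the input length. It computes a family of schedules with the following property. Every schedule $\sigma$ is matched by a member that pays no more penalty than $\sigma$, and whose makespan is larger by at most $\epsilon$ times the length of the longest job that $\sigma$ accepts. In particular, makespan plus total penalty can be minimized to within an $\epsilon$-fraction of a single job. The best previous efficient additive scheme, given for the problem without rejection, is doubly exponential in $1/\epsilon$. Under the Exponential Time Hypothesis, our exponent cannot be lowered to $(1/\epsilon)^{1-\beta}$ for any constant $\beta>0$.

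**Keywords:** Scheduling; Rejection; Additive approximation; Worst-case bound

## 1. Introduction

A make-to-order manufacturer decides at the same time which orders to take and how to produce them. An order that is declined or outsourced costs money, while an order that is taken occupies capacity. Scheduling with rejection models this trade-off. Slotnick (2011) and Shabtay, Gaspar, and Kaspi (2013) survey its many variants.

We consider the off-line parallel machine model of Bartal, Leonardi, Marchetti-Spaccamela, Sgall, and Stougie (2000), whose objective is makespan plus total penalty. They give a fast heuristic with ratio $2-1/m$ and a polynomial-time approximation scheme whose degree grows with $1/\epsilon$. Ou, Zhong, and Wang (2015) obtain ratio $1.5+\epsilon$ in $O(n\log n+n/\epsilon)$ time. The framework of Kones and Levin (2019) gives ratio $1+\epsilon$ by an *efficient* scheme, that is, one whose degree does not depend on $\epsilon$.

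The analysis of Ou et al. (2015) starts from an additive estimate: the error of the heuristic of Bartal et al. is at most $1-1/m$ times the makespan of an optimal solution, however large the penalties are. This raises the question of how small the absolute error can be made. A ratio does not answer it, because $\epsilon$ times the optimal value can exceed the length of many jobs. We show that the error can be reduced to any fixed fraction of one accepted job, and that none of it needs to fall on the penalty.

Additive schemes are known when rejection is not allowed. Buchem, Rohwedder, Vredeveld, and Wiese (2021) achieve error $\epsilon p_{\max}$ in $n^{O(1/\epsilon)}$ time, where $p_{\max}$ is the largest processing time. Jansen, Ohnesorge, and Schumacher (2026) obtain an efficient scheme with running time $2^{2^{O(1/\epsilon)}}|I|^{O(1)}$. For the weaker guarantee of ratio $1+\epsilon$, an exponent almost linear in $1/\epsilon$ is known (Jansen, Klein, & Verschae, 2020; Berndt, Deppert, Jansen, & Rohwedder, 2022). It is essentially best possible under the Exponential Time Hypothesis (Chen, Jansen, & Zhang, 2018). We attain an almost linear exponent for the additive guarantee, with rejection included. To our knowledge, this is new even when every job must be accepted.

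The problem is stated formally as follows. There are $n$ jobs and $m\le n$ identical machines, all available at time zero. Job $j$ has a rational processing time, or length, $p_j>0$ and a rational penalty $w_j\ge0$. A schedule $\sigma$ rejects some jobs and assigns each other job to one machine, without preemption. We write $C(\sigma)$ for its makespan, $W(\sigma)$ for its total penalty, and $p(\sigma)$ for the length of its longest accepted job (zero if there is none). Problem $P|rej|C_{\max}+\sum w_j$ is to minimize $Z(\sigma)=C(\sigma)+W(\sigma)$. We compute a family of schedules that contains, for every $\sigma$, a schedule $\sigma'$ with

$$W(\sigma')\le W(\sigma),\qquad C(\sigma')\le C(\sigma)+\epsilon\,p(\sigma).\tag{1}$$

Large penalties give the strongly NP-hard problem $P||C_{\max}$. Its classical schemes guess the makespan and round the lengths (Hochbaum & Shmoys, 1987). Direct rounding does not give (1), because a machine may hold arbitrarily many jobs and their errors add up.

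We use several earlier ideas. Integer job counts combined with a fractional assignment come from Buchem et al. (2021). The sparse packing theorem, and the way to enumerate sparse packings, come from Jansen et al. (2020). Our rounding of vertex solutions is in the tradition of Lenstra, Shmoys, and Tardos (1990). The new ingredient is a decomposition of an arbitrary schedule into machines that can be balanced almost perfectly and machines that can be described by few job lengths. It is similar in spirit to the distinction between dense and almost divisible instances of subset sum (Galil & Margalit, 1991).

## 2. Approximation scheme

Let $N=2^H$ be the least power of two with $N\ge\max\{30/\epsilon,N_0\}$, where $N_0$ is a sufficiently large absolute constant. All constants hidden in $O(\cdot)$ are absolute. Put

$$\delta=N^{-1},\qquad \tau=N^{-7},\qquad \psi=N^{-10},\qquad \varphi=N^{-46}.$$

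Until Section 2.5 we fix numbers $L$ and $T$, and an unknown schedule $\sigma^*$ with $p(\sigma^*)\le L$ and $C(\sigma^*)\le T$. We reject all jobs longer than $L$, drop their common penalty from the discussion, and scale lengths so that $L=1$. Our goal is a schedule with penalty at most $W(\sigma^*)$ and makespan at most $T+15\delta$.

We first remove short jobs. Sort the jobs shorter than $\delta$ by nonincreasing $w_j/p_j$. Merge consecutive ones into groups with length in $[\delta,2\delta)$, and pad a final incomplete group to length $\delta$. Each group becomes one job, whose penalty is the sum of the penalties of its members. A schedule for the new instance is also one for the original instance.

**Lemma 1.** *The new instance has a schedule with penalty at most $W(\sigma^*)$ and makespan at most $T+3\delta$.*

**Proof.** Let $s_i$ be the total length of the short jobs on machine $i$ in $\sigma^*$. Replace these jobs by the shortest prefix of groups whose unpadded length is at least $\sum_i s_i$. By the sorting rule, the prefix saves at least as much penalty. Hand out its groups to the machines in turn, passing to the next machine once machine $i$ has received unpadded length at least $s_i$. All groups of the prefix are placed. Each load grows by less than $2\delta$, plus at most $\delta$ for padding. □

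From now on all lengths lie in $[\delta,1]$.

The main idea is as follows. Suppose that a set of machines offers enough exchanges of jobs at every scale between $\delta$ and $1$. Its loads can then be equalized up to $O(\delta)$, so only their total matters. We collect such machines in a *pool*. Suppose instead that exchanges are scarce at some scale $\eta$. Then the lengths cluster around at most $1/\eta$ centers, with total deviation about $\eta$ per machine. About $\eta/\delta$ values per center suffice to round them, hence about $1/\delta$ values in all, whatever $\eta$ is.

This argument handles $N^{O(1)}$ jobs per machine, which we call its *core*. The remaining jobs of a machine outside the pool form its *bulk*. Their lengths turn out to be very close to simple rational multiples of one number, and this lets us assign them fractionally.

### 2.1. Two tools

A *switch* is a pair of disjoint job sets, and its *gap* is the absolute difference of their total lengths. A *kit* is a collection of switches on disjoint jobs that has one of the following two forms.

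- **(K1)** Every gap is at most $2\delta$, and the gaps total at least $1$.
- **(K2)** The collection consists of families $F_0,\dots,F_H$. Every gap in $F_h$ is at most $2^{-h}$, and the gaps in $F_h$ total at least $2\cdot2^{-h}$.

For any $t\in[0,1]$ we can select switches of a kit whose gaps total between $t$ and $t+2\delta$. For (K1), add switches until the total reaches $t$. For (K2), go through $F_0,\dots,F_H$ and add each switch that keeps the total at most $t+\delta$. By induction, the shortfall from $t+\delta$ after $F_h$ is less than $2^{-h}$.

**Lemma 2.** *Let a job set have total length $r\Lambda$, where $r$ is a positive integer. Given $2r$ disjoint kits in it, we can schedule it on $r$ machines with makespan at most $\Lambda+2\delta$ in polynomial time.*

**Proof.** Fewer than $r$ kits have total length above $\Lambda$. Choose kits $K_1,\dots,K_{r-1}$, each of total length at most $\Lambda$. We fill machines $i=1,\dots,r-1$ so that the unassigned length after machine $i$ is at most $(r-i)\Lambda$.

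Machine $i$ takes the shorter side of every switch in $K_i$. It then takes unassigned jobs outside $K_i,\dots,K_{r-1}$ as long as its load stays at most $\Lambda$. If these jobs run out, all unassigned jobs lie in $K_i,\dots,K_{r-1}$, and the claim holds. Otherwise the load exceeds $\Lambda-1$. Exchanging the sides of suitable switches of $K_i$ brings it into $[\Lambda,\Lambda+2\delta]$, and the claim holds again. Machine $r$ takes the remaining jobs. □

The second tool is Theorem 1 of Jansen et al. (2020), in the following form. Suppose that items of $d$ types with positive integer sizes fit into a given number of bins of integer capacity $U$. Then there is such a packing in which only $O(d\log(dU))$ distinct vectors of item counts occur, and all but $O(d\log(dU))$ bins contain at most $\log_2(U+1)$ types. We take $d,U\ge2$.

**Lemma 3.** *Let items of at most $d$ types with positive integer sizes be packed on machines whose capacities are integers in $[0,U]$ and take at most $d$ values. The items can be repacked within the same capacities so that $O(d\log(dU))$ distinct count vectors occur, and all but $O(d\log(dU))$ machines hold $O(\log U)$ types.*

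**Proof.** For each machine of capacity $\kappa$, add a marker item of size $2U+1-\kappa$. Apply the cited theorem with bin capacity $2U+1$. No two markers fit together, so each bin contains exactly one. That marker identifies its machine. □

### 2.2. Patterns and a mixed integer program

For $0\le h\le H$, an *$h$-cell* is an interval $(k2^{-h},(k+1)2^{-h}]\subseteq(0,1]$ with $k$ an integer. For a multiple $x$ of $\psi$ in $(0,1]$, *band $x$* is the interval $(x-\psi,x]$. A job belongs to an interval if its length does. Bands $x$ and $y$, possibly equal, *clash* if

$$\tau\le|ax-by|\le\delta\quad\text{for some integers }1\le a\le N,\ 1\le b\le N^2.\tag{2}$$

In that case, $a$ jobs of band $x$ and $b$ other jobs of band $y$ form a switch with gap in $[\tau/2,2\delta]$, because $(a+b)\psi\le\tau/2$. Any $2/\tau$ disjoint switches of this kind form a kit with at most $4N^9$ jobs. Hence $N^{10}r$ jobs in each of the two bands supply $2r$ disjoint kits.

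A *pattern* consists of the following data. Parts (b) and (c) may be absent.

- **(a)** A set $\Gamma$ of $O(NH^5)$ multiples of $\varphi$ in $(0,1]$, with $1\in\Gamma$. The *$\Gamma$-length* of job $j$ is the least element of $\Gamma$ that is at least $p_j$.
- **(b)** Two clashing bands, with integers satisfying (2).
- **(c)** A number $\alpha\in[\delta,1]$ and at most $N$ disjoint intervals $I_k$ of width at most $\tau$, called *classes*. The number $\alpha$ and all endpoints are multiples of $\psi$. Class $I_k$ has positive integers $a_k\le N$ and $b_k\le N^2$, and its *nominal length* $\alpha b_k/a_k$ is within $2\tau$ of every point of $I_k$. One designated class has $a_k=b_k=1$, and its jobs are called *fillers*. We write $v_j$ for the nominal length of a job $j$ in a class.
- **(d)** A list of $O(NH^6)$ *configurations*. A configuration $c$ consists of nonnegative integers $c_\gamma$ for $\gamma\in\Gamma$, and a nonnegative integer $\ell_c$.

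A machine with configuration $c$ is meant to hold $c_\gamma$ core jobs of $\Gamma$-length $\gamma$, and bulk jobs of total nominal length $\ell_c\alpha$.

Cut $(0,1]$ at the multiples of $\omega=\delta/(16H^2)$, at the points of $\Gamma$, and at the endpoints in (b) and (c). Call the resulting left-open intervals *pieces*. By the choice of $N_0$, there are at most $N^2$ pieces and at most $N^2$ configurations.

Each job takes one of $R=2H+6$ *roles*: $\mathrm{rej}$, $\mathrm{core}$, $\mathrm{bulk}$, or a *pool role*. The pool roles are $\mathrm{free}$, and $h^+$ and $h^-$ for $0\le h\le H$.

The program for a pattern has continuous variables $y_{j,\rho}\ge0$ for each job $j$ and role $\rho$, and $z_{jc}\ge0$ for each job $j$ and configuration $c$. We fix $z_{jc}=0$ if $j$ is in no class. It has nonnegative integer variables $x_c$, $m_1$, $m_2$, $t_k$, and $q_{Q,\rho}$ for each piece $Q$ and role $\rho$. With $T'=T+12\delta$, it minimizes $\sum_jw_jy_{j,\mathrm{rej}}$ subject to

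$$\sum_\rho y_{j,\rho}=1,\quad \sum_{j\in Q}y_{j,\rho}=q_{Q,\rho},\quad y_{j,\mathrm{bulk}}=\sum_cz_{jc},\quad m_1+m_2+\sum_cx_c=m,\tag{3}$$

$$\sum_j\ \sum_{\text{pool roles }\rho}p_jy_{j,\rho}\le(m_1+m_2)T',\tag{4}$$

$$\sum_jp_j(y_{j,h^+}-y_{j,h^-})\ge7\cdot2^{-h}m_1\quad\text{for each }h,\tag{5}$$

$$\sum_{j\in E}(y_{j,h^+}-y_{j,h^-})=0\quad\text{for each }h\text{ and each }h\text{-cell }E,\tag{6}$$

$$\sum_{j\in E}y_{j,\mathrm{free}}\ge N^{10}m_2\quad\text{for each band }E\text{ of (b)},\tag{7}$$

$$\sum_{j\text{ of }\Gamma\text{-length }\gamma}y_{j,\mathrm{core}}=\sum_cx_cc_\gamma\quad\text{for each }\gamma\in\Gamma,\tag{8}$$

$$\sum_jp_jz_{jc}\le x_c\Big(T'-\sum_\gamma\gamma c_\gamma\Big)\quad\text{for each }c,\tag{9}$$

$$\sum_{j\in I_k}y_{j,\mathrm{bulk}}=a_kt_k\quad\text{for each }k,\tag{10}$$

$$\sum_jv_jz_{jc}=x_c\ell_c\alpha,\qquad\sum_{\text{fillers }j}z_{jc}\ge N^6x_c\quad\text{for each }c.\tag{11}$$

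If (b) is absent, we set $m_2=0$. If (c) is absent, we omit (10) and (11). The program has $O(NH^6)$ integer variables.

### 2.3. From a solution to a schedule

**Lemma 4.** *A feasible solution of the program can be turned into a schedule with makespan at most $T'+3\delta$ and with penalty at most the value of the solution. The time is polynomial in $|I|$ and $N$.*

**Proof.** We first give each job a single role, keeping every $q_{Q,\rho}$ and not increasing the penalty. This preserves (6), (7), (8) and (10). Call the $s=H+2$ left-hand sides of (4) and (5) the *pool sums*.

*Jobs outside the classes.* Consider the linear program on these jobs that fixes each $q_{Q,\rho}$ and their contribution to each pool sum. Take a vertex of minimum penalty. Its fractional variables are the edges of a bipartite graph between jobs and pairs $(Q,\rho)$. After isolated nodes are deleted, let this graph have $V$ nodes, $E$ edges and $\kappa$ components.

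The node equations have rank $V-\kappa$ on these edges, so $E\le V-\kappa+s$. Every node has degree at least two, because its equation has an integer right-hand side. Thus $E\ge V$ and $\kappa\le s$. A component lies within one piece and so contains at most $R$ pairs. If $f$ jobs are fractional, then $2f\le E\le f+\kappa R-\kappa+s$, which gives $f\le sR$.

Round these $f$ jobs by solving a transportation problem. Its integrality lets us keep each $q_{Q,\rho}$ without increasing the penalty. Since the counts are unchanged, we may measure each length from the left end of its piece when comparing pool sums. Each pool sum therefore changes by at most $2sR\omega\le\delta/2$.

*Jobs in the classes.* Proceed in the same way, but also fix $\sum_jp_jz_{jc}$ and $\sum_{j\in I_k}z_{jc}$ for all $c$ and $k$. Apart from one equation per job, there are at most $N^4$ equations. A vertex therefore splits at most $N^4$ jobs among roles or configurations. Round their roles as before, and give those that become bulk to any configuration with $x_c>0$. These pieces have width at most $\tau$, so each pool sum changes by at most $2N^4\tau\le\delta/2$.

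*The pool.* If $m_1+m_2=0$, then (4) shows that no job has a pool role. Otherwise the pool jobs have total length at most $(m_1+m_2)T'+\delta$.

Suppose that $m_1\ge1$. By (6), we can pair the $h^+$ jobs with the $h^-$ jobs inside each $h$-cell. These switches have gaps at most $2^{-h}$, and their gaps total at least $7\cdot2^{-h}m_1-\delta\ge6\cdot2^{-h}m_1$. From them we greedily form $2m_1$ families, each with total gap in $[2\cdot2^{-h},3\cdot2^{-h})$. Doing this for every $h$ gives $2m_1$ kits.

By (7), the free jobs supply another $2m_2$ kits. Lemma 2 now schedules the pool on $m_1+m_2$ machines with makespan at most $T'+3\delta$.

*The other machines.* Create $x_c$ machines with configuration $c$, and place the core jobs according to (8). If (c) is absent, (9) finishes the proof. Otherwise, call $p_j-v_j\in[-2\tau,2\tau]$ the *deviation* of a bulk job. For $x_c>0$, let $D_c=\sum_j(p_j-v_j)z_{jc}/x_c$, computed before rounding. We place the bulk in three stages.

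1. For each $c$ and each class, deal the jobs given to $c$ to its machines cyclically, in order of length. Within a class, counts on these machines differ by at most one and total deviations by at most $6\tau$. Each machine now has nominal length within $2(N^4+N)$ of $\ell_c\alpha$. Its total deviation is within $2\tau N^4+6\tau N$ of $D_c$, and it has at least $N^6-N^4-1$ fillers.
2. For each $k$, every machine gives up fewer than $a_k$ bulk jobs of $I_k$, so that it keeps a multiple of $a_k$. By (10), the released jobs form groups of $a_k$, and there are fewer groups than machines. Give the groups to distinct machines. In all, each machine gains or loses at most $2N^2$ jobs. Its nominal length is now an integer multiple of $\alpha$ within $4N^4$ of $\ell_c\alpha$.
3. The total nominal length is still $\sum_cx_c\ell_c\alpha$. Move fillers from machines above their target to machines below it, until each has nominal length exactly $\ell_c\alpha$. Since $\alpha\ge\delta$, a machine gains or loses at most $4N^5$ fillers, and it has enough of them.

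The total deviation of a machine is now at most $D_c+N^6\tau=D_c+\delta$. By (11), its bulk has length at most $\sum_jp_jz_{jc}/x_c+\delta$. By (9), its load is at most $T'+\delta$. □

### 2.4. Finding a good pattern

**Lemma 5.** *In time $2^{O(NH^8)}|I|^{O(1)}$ we can list patterns such that the program of at least one has a solution of value at most $W(\sigma^*)$.*

**Proof.** Start with the schedule of Lemma 1. Move jobs from a most loaded machine to a least loaded one while their loads differ by more than $1$. This ends, since the sum of squared loads falls. All loads then lie in $[C-1,C]$ for some $C\le T+3\delta$.

Steps 1–5 turn this schedule into a pattern and a feasible solution without changing the rejected set. They belong to the analysis only. Step 6 lists the patterns.

*Step 1: removing clashes.* If $C>N^{43}$, call a machine *heavy* in a band if it holds at least $N^{31}$ jobs of that band. If $C\le N^{43}$, no machine is called heavy.

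Suppose that two machines outside the pool, possibly the same machine, are heavy in clashing bands $x$ and $y$ respectively. Put them in the pool and record $(x,y)$. Repeat as long as possible, and let $m_2$ be the number of machines removed. If $m_2>0$, some pair is recorded at least $m_2/(2N^{20})$ times. The pool then has at least $N^{10}m_2$ jobs in each of its two bands. Take this pair as part (b), and make all jobs on the removed machines free. Then (7) holds.

On each remaining machine, the jobs in the bands where it is heavy form its bulk. Its other jobs form its core. A core has at most $N^{44}$ jobs, and at most $G=N^{41}$ jobs if $C>N^{43}$.

*Step 2: reducing the number of different cores.* Round each core length up to a multiple $\hat p_j$ of $\varphi$. This adds at most $\delta$ to any load. Apply Lemma 3 to the core jobs in units of $\varphi$, with the rounded length of each machine's core as its capacity. The bulks stay where they are.

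Call the multiset of rounded lengths in a core its *shape*. There are now only $N^{O(1)}$ shapes. Each core has at most $N^{45}$ jobs, since all lengths are at least $\delta$. Each load, counting core jobs at rounded length, is at most $C+\delta$.

*Step 3: pooling or rounding each core.* Initially $\Gamma=\{1\}$, and all machines outside the pool are *active*. While active machines remain, take one representative core of each active shape. Let $g$ be their number, and put $M=16(H+1)^3$.

For each $h$, consider the jobs of all representatives together. In each nonempty $h$-cell, pair the shortest job with the longest, the second shortest with the second longest, and so on, using rounded lengths. The total rounded gap $\Delta_h$ of these pairs equals $\sum_j|\hat p_j-t(j)|$, where $t(j)$ is the lower median of the rounded lengths in the cell of $j$. There are two cases.

*Case A: $\Delta_h\ge M2^{-h}g$ for every $h$.* Color each job independently and uniformly with one of $0,\dots,H$. Keep a pair of scale $h$ if both its jobs have color $h$. The kept pairs are disjoint, even across scales.

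Let $X_h$ be $2^h$ times the total gap of the kept pairs of scale $h$. It is a sum of independent variables in $[0,1]$, so its variance is at most its mean. Its mean is at least $16(H+1)g$. By Chebyshev's inequality, it falls below half its mean with probability at most $1/(4(H+1))$. Hence some coloring has $X_h\ge8g$ for all $h$.

Let $r$ be the smallest number of active machines of any active shape. Move $r$ machines of every active shape to the pool, with all their jobs. These machines form $r$ copies of the set of representatives. In each copy, give the jobs of a kept pair of scale $h$ the roles $h^+$ and $h^-$, with $h^+$ for the one of larger rounded length. Make all other jobs free.

Rounding up to a multiple of $\varphi$ does not change the cell of a job, so (6) holds. Passing to true lengths reduces the total gap of a copy at any scale by at most $gN^{45}\varphi=g\delta$. Each copy thus contributes at least $7\cdot2^{-h}g$ to (5). At least one shape ceases to be active.

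*Case B: $\Delta_h<M\eta g$ for some $h$, where $\eta=2^{-h}$.* At least half of the representatives satisfy

$$\sum_{j\text{ in the core}}|\hat p_j-t(j)|\le2M\eta.\tag{12}$$

Declare all active machines of these shapes *regular*; they are no longer active. Put $\theta=\delta/(2M\eta)$. Define

$$s_0=0,\qquad s_{i+1}=s_i+\varphi\max\{1,\lfloor\theta s_i/\varphi\rfloor\},$$

and stop at the first term that is at least $\eta$. After $O(1/\theta)$ terms the sequence grows by a factor of at least $1+\theta/2$ per step, so it has $O(H/\theta)$ terms. For each of the at most $1/\eta$ medians $t$, add to $\Gamma$ the points $t\pm s_i$ that lie in $(0,1]$. This adds $O(H/(\theta\eta))=O(NH^4)$ points.

If a multiple of $\varphi$ lies strictly between $s_i$ and $s_{i+1}$, then $s_{i+1}-s_i\le\theta s_i$. The $\Gamma$-length of job $j$ therefore exceeds $\hat p_j$ by at most $\theta|\hat p_j-t(j)|$. By (12), this adds at most $\delta$ to the load of each new regular machine.

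Case B at least halves the number of active shapes. By Step 2 it occurs $O(H)$ times, so $|\Gamma|=O(NH^5)$. Let $m_1$ be the total number of machines moved in Case A. Then (4)–(7) hold. Every regular machine has load at most $C+2\delta$ when its core is counted at $\Gamma$-length. Adding points to $\Gamma$ cannot increase this load.

If there is no regular machine, the solution is complete, with an empty list (d). If $C\le N^{43}$, there is no bulk and we skip Step 4.

*Step 4: the structure of the bulk.* Consider the bands in which some regular machine is heavy, as defined in Step 1. No two of them clash. Taking $a=b=1$ in (2) shows that any two in the same $H$-cell are less than $\tau$ apart. For each $H$-cell that contains such a band, let $\xi_k$ be the largest one. Let $I_k$ be the intersection of the cell with $(\xi_k-\tau,\xi_k]$. These at most $N$ classes contain all bulk jobs of regular machines.

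Choose as fillers the class with the most such jobs, and let $\alpha$ be its right endpoint. For every other class, Dirichlet's approximation theorem gives integers $1\le a_k\le N$ and $b_k$ with $|a_k\xi_k-b_k\alpha|<\alpha/N\le\delta$. Since $\xi_k,\alpha\in[\delta,1]$, we have $1\le b_k\le N^2$. There is no clash, so in fact $|a_k\xi_k-b_k\alpha|<\tau$. This defines part (c).

Add all $\xi_k$ to $\Gamma$. On each regular machine, move fewer than $a_k$ jobs of $I_k$ from the bulk to the core, leaving a multiple of $a_k$. Then (10) holds. Counting the moved jobs at $\Gamma$-length adds at most $N^2\tau\le\delta$. Thus the $\Gamma$-length $A_i$ of the core and the true length $B_i$ of the bulk satisfy

$$A_i+B_i\le C+3\delta,\qquad C-2G\le B_i\le C.\tag{13}$$

The nominal length $V_i$ of the bulk is an integer multiple of $\alpha$.

Now consider all fractional distributions of the bulk jobs among the regular machines that keep every $B_i$ and in which every $V_i$ is a multiple of $\alpha$. Only finitely many vectors $(V_i)$ occur. Choose a distribution that minimizes $\sum_iV_i^2/B_i$.

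Suppose that $D=V_i/B_i-V_{i'}/B_{i'}>\alpha/\min\{B_i,B_{i'}\}$ for two machines. Let each give the other a proportional share of its bulk, of true length $\alpha/D$. Both true lengths are unchanged, $V_i$ falls by $\alpha$, and $V_{i'}$ rises by $\alpha$. The sum changes by $-2\alpha D+\alpha^2(1/B_i+1/B_{i'})<0$, a contradiction. So the ratios $V_i/B_i$ differ by at most $2/C$.

Put $V=\sum_iV_i$ and $\mu=\sum_iB_i/V$, so that $\mu\in[1/2,2]$. Since $1/\mu$ is a weighted mean of the ratios,

$$B_i=\mu V_i+e_i\quad\text{with }|e_i|\le4.\tag{14}$$

Write $V_i=(\ell_0+\lambda_i)\alpha$ with nonnegative integers $\ell_0$ and $\lambda_i$, where $\min_i\lambda_i=0$. By (13) and (14), we have $\lambda_i\mu\alpha\le3G$ and $V_i\ge C/4$.

*Step 5: an auxiliary packing.* Represent each core job of a regular machine by an item whose size is its $\Gamma$-length.

If there is no bulk, give every regular machine the capacity $C+2\delta$, rounded up to a multiple of $\delta$. Any packing of the items within these capacities gives configurations, with $\ell_c=0$, that satisfy (8) and (9).

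If there is bulk, give machine $i$ a further $\lambda_i$ items of a new type. Their size $u$ is $\mu\alpha$ rounded up to a multiple of $\varphi$. Let the capacity $\kappa_i$ be

$$C+4\delta-\mu\alpha\ell_0-e_i,$$

rounded up to a multiple of $\delta$. The items fit, by (13), (14) and $\lambda_i\varphi\le\delta$. The capacities are at most $3G$, and by (14) they take $O(N)$ values.

We claim that here too *every* packing within the capacities yields a feasible solution. Let machine $i$ receive core items of total size $A_i'$ and $\lambda_i'$ items of the new type. Its configuration consists of its core counts and the number $\ell_0+\lambda_i'$. Put $V_i'=(\ell_0+\lambda_i')\alpha$. Then

$$\sum_iV_i'=V,\qquad|V_i'-V_i|\le6G\le\delta V_i/2.$$

If machine $i$ held a fraction $f_{ji}$ of bulk job $j$ at the end of Step 4, give it the fraction

$$f_{ji}'=(1-\delta)f_{ji}+\frac{V_i'-(1-\delta)V_i}{V}\ \ge\ \frac{\delta V_i}{2V}.$$

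These fractions sum to one for each job. The new bulk of machine $i$ has nominal length $V_i'$ and true length $\mu V_i'+(1-\delta)e_i$. Its load is therefore at most

$$A_i'+\lambda_i'u+\mu\alpha\ell_0+e_i+4\delta\ \le\ C+9\delta\ \le\ T'.$$

There are at least $\sum_iB_i\ge V/2$ bulk jobs, so at least $V/(2N)$ of them are fillers. Machine $i$ thus receives at least $\delta V_i/(4N)\ge N^6$ fillers, counted fractionally.

Let $x_c$ be the number of machines with configuration $c$, and let $z_{jc}$ be the sum of $f_{ji}'$ over them. Then (8)–(11) hold. Every job has a single role, so all $q_{Q,\rho}$ are integers and (3) holds. This proves the claim.

*Step 6: enumeration.* In units of $\varphi$, the auxiliary packing meets the conditions of Lemma 3 with $d=O(NH^5)$ and $U=N^{O(1)}$. So there is a packing with $O(NH^6)$ distinct count vectors, in which all but $O(NH^6)$ *exceptional* machines hold $O(H)$ item types. We enumerate:

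- parts (a), (b) and (c), and the size $u$;
- the distinct count vectors of the nonexceptional machines, at $O(H^2)$ bits each;
- the capacities of the exceptional machines, and the total number of items of each type on them;
- the integer $\ell_0\le2nN$.

The first three entries take $O(NH^8)$ bits together. For each choice, a dynamic program looks for a packing of the exceptional machines. It treats them one by one, and its state is the vector of unplaced items, so it takes $N^{O(d)}$ time. The count vectors it finds and the enumerated ones form list (d).

For the correct choice, these vectors describe a packing of all items within the capacities. By Step 5, the program then has a feasible solution with the rejected set of Lemma 1. □

### 2.5. The worst-case bound

**Theorem 1.** *For $n$ jobs on $m$ identical machines and $0<\epsilon\le1/2$, one can compute $O(n^2/\epsilon)$ schedules such that, for every schedule $\sigma$, one of them satisfies (1). The algorithm is deterministic and takes time*

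$$2^{O((1/\epsilon)\log^8(1/\epsilon))}\,|I|^{O(1)}.$$

**Proof.** Try every job length as $L$, and every $T=k\epsilon L/2$ with integer $0\le k\le\lceil2n/\epsilon\rceil$. For each pair, list the patterns of Lemma 5 and solve their programs. A mixed integer linear program with $r$ integer variables can be solved in time $r^{O(r)}$ times a polynomial in its size (Lenstra, 1983; Kannan, 1987). Here $r=O(NH^6)$. Apply Lemma 4 to a solution of least value, if there is one, and keep the resulting schedule. Keep also the schedule that rejects every job. The stated time and number of schedules follow.

Let $\sigma$ accept at least one job. One of the pairs has $L=p(\sigma)$ and $C(\sigma)\le T\le C(\sigma)+\epsilon L/2$. By Lemmas 4 and 5, the schedule kept for this pair has penalty at most $W(\sigma)$. Its makespan is at most $T+15\delta L\le C(\sigma)+\epsilon p(\sigma)$. □

**Corollary 1.** *On identical machines, each of the following can be found within the time of Theorem 1.*

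1. *A schedule of value at most $Z(\sigma^*)+\epsilon p(\sigma^*)$, where $\sigma^*$ is any optimal solution of $P|rej|C_{\max}+\sum w_j$.*
2. *For a given penalty budget, a schedule within that budget whose makespan is at most $C(\sigma^*)+\epsilon p(\sigma^*)$, where $\sigma^*$ has minimum makespan among the schedules within the budget.*
3. *A schedule of all jobs whose makespan exceeds the optimum of $P||C_{\max}$ by at most $\epsilon p_{\max}$.*

**Proof.** For the first two statements, select the best admissible member of the family. For the third, use unit penalties and budget zero. □

Since $p(\sigma^*)\le Z(\sigma^*)$, the first statement implies ratio $1+\epsilon$. It also applies when $w_j$ is the revenue of an order and the aim is to maximize accepted revenue minus makespan. That objective equals $\sum_jw_j-Z(\sigma)$, so the additive error carries over unchanged.

The dependence on $\epsilon$ is nearly the best possible. Chen et al. (2018) show that, under the Exponential Time Hypothesis, $P||C_{\max}$ has no $(1+\epsilon)$-approximation in time $2^{O((1/\epsilon)^{1-\beta})}+n^{O(1)}$ for any constant $\beta>0$. For that problem, lengths can first be rounded to $O(\log(n/\epsilon))$ bits. Since $ab\le a^2+b^2$, their result also excludes time $2^{O((1/\epsilon)^{1-\beta})}|I|^{O(1)}$. By the third statement of Corollary 1, the same lower bound applies to Theorem 1.

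## 3. Concluding remarks

On identical machines, acceptance and scheduling decisions can be made with no loss in penalty and a makespan error of an $\epsilon$-fraction of one accepted job. Up to logarithmic factors in the exponent, the dependence on $\epsilon$ matches that of the known multiplicative schemes without rejection.

The result is theoretical. Its constants are large and its running time is not near-linear in $n$, so it does not replace the heuristic of Ou et al. (2015) in practice. We leave open whether the same guarantee can be reached in $O(n\log n)$ time plus a function of $\epsilon$, and whether the logarithmic factors in the exponent can be removed.
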